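# The price of shape preservation in series estimation of conditional distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a series with $N$ regressors can approximate a conditional distribution function $F(y|x)$ when the series must itself be a distribution function in $y$ for every $x$. We take $x\in[0,1]^d$, $y\in[0,1]$ and the uniform norm. We assume that $F$ has $s$ bounded derivatives in $x$ and that the conditional density, which may vanish, has two. Without the constraint the optimal worst-case error is of order $N^{-s/d}$. With it, for $d\ge5$ and $s\ge8d$, the error of the best possible system of regressors lies, up to constants, between $N^{-s/(2d-2)-5/2}$ and $N^{-s/(2d-2)+2}$. For B-spline wavelet spaces of order at least $s$, with $d\ge3$ and $s\ge2$, the exact order is $N^{-(s+2)/(2d)}$. For $d\ge3$, $s\ge3$ and independent data with uniform design, we deduce that shape constrained least squares in these spaces is polynomially slower in the worst case than a post-processed estimator, however the resolution level is chosen.

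**Keywords:** Conditional distribution, non-crossing quantiles, shape preserving widths, B-splines, thresholding.

*AMS classification:* 62G05, 41A29, 41A46, 41A15.

## 1 Introduction

An estimate of a conditional cumulative distribution function (cdf) should be a cdf, since otherwise it assigns negative probabilities to some intervals. A series estimator
$$G(y|x)=\sum_{k=1}^N\beta_k(y)\,b_k(x)\tag{1.1}$$
can meet this requirement in two ways. One can repair it afterwards, which in general destroys the form (1.1). Or one can choose the regressors $b_k$ and the coefficients $\beta_k$ so that (1.1) is already a cdf.

Cosma, Scaillet and von Sachs (2005), hereafter CSvS, take the second route. They extend the positive wavelet operators of Anastassiou and Yu (1992) and Dechevsky and Penev (1997) to several variables and to dependent data. Their bias bounds use at most two derivatives, and they ask whether thresholding can be reconciled with shape preservation. Behind this lies a more basic question. If all regressors and all nonlinear rules for the coefficients are allowed, can a shape preserving series be as accurate as an unconstrained one?

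We show that it cannot, and we measure the loss. As in CSvS, the smoothness assumption is placed on the cdf: $F(y|\cdot)$ has $s$ bounded derivatives on $[0,1]^d$. The conditional density has two bounded derivatives in $x$ and is not bounded away from zero. Errors are uniform and worst-case, so the unconstrained benchmark is $N^{-s/d}$. There are three contributions.

- For $d\ge5$ and $s\ge8d$, the optimal exponent over *all* systems of $N$ regressors is $s/(2d-2)$, up to an additive error of at most $5/2$ (Theorem 2). When $d$ and $s/d$ are large, about half of the exponent is lost, whatever the basis.
- For B-spline wavelet spaces of order at least $s$, with $d\ge3$ and $s\ge2$, the exponent is exactly $(s+2)/(2d)$ (Theorem 1). Each derivative beyond the second is worth one half. The rate is attained by soft thresholding the coefficients of a positive operator.
- For $d\ge3$ and $s\ge3$, constrained least squares in these spaces loses a power of the sample size against post-processing. This happens already for independent data with uniform design, and with an oracle choice of level (Theorem 3).

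For a monotone function of one variable there is no loss of order (DeVore (1977); see Kopotun et al. (2011) for a survey). Konovalov and Leviatan (2003) studied shape preserving widths on an interval and found a loss in every linear space for monotonicity of order at least four. Their work is the closest precedent for Theorem 2, although our constraint is ordinary monotonicity in one variable. The published multivariate estimates known to us, such as those of Gal and Gal (2004), use moduli of smoothness of order at most two.

In statistics, shape is obtained from positive weights by Hall et al. (1999) and from constraints by Bondell et al. (2010). Chernozhukov et al. (2010) repair an initial estimate by rearrangement and show that this does not increase its error. Theorem 3 shows that repairing can be better than constraining in the rate itself.

Section 2 gives the set-up and the lemma behind our lower bounds. Section 3 treats B-splines, and Section 4 contains the main theorem. Section 5 gives statistical consequences and Section 6 concludes. All proofs are in the appendices.

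## 2 Preliminaries on shape preserving series

Let $\Omega=[0,1]^d$. We write $\|\cdot\|$ for the supremum norm and $\|g\|_{C^k}=\max_{|\alpha|\le k}\|\partial^\alpha g\|$. For an integer $s\ge2$, let $\mathcal F_s$ be the class of functions $F(y|x)=\int_0^yf(t|x)\,dt$ on $[0,1]\times\Omega$ with $f\ge0$, $F(1|\cdot)=1$ and
$$\sup_y\|F(y|\cdot)\|_{C^s}\le2,\qquad \sup_y\|f(y|\cdot)\|_{C^2}\le2.\tag{2.1}$$
We often write $F(y)$ for the function $F(y|\cdot)$.

A *sieve* is a finite-dimensional linear space $V$ of bounded Borel functions on $\Omega$ that contains the constants. Let $\mathcal P(V)$ be the set of all $G$ such that $G(y)\in V$ for every $y$, and $G(\cdot|x)$ is the cdf of a law on $[0,1]$ for every $x$. These are the shape preserving series (1.1). No other restriction is placed on the coefficients. Put
$$E_s(V)=\sup_{F\in\mathcal F_s}\ \inf_{G\in\mathcal P(V)}\|F-G\|,\qquad W_s(N)=\inf_{\dim V\le N}E_s(V).$$
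If the shape constraint is dropped, the second quantity has the classical order $N^{-s/d}$ of the Kolmogorov width of a ball of $C^s$. Reading $y$ as a probability level turns our results into statements on non-crossing quantile functions.

Fix $r\ge s$. Let $V_j$ be the space of tensor product splines of order $r$ on $\Omega$, with simple interior knots and mesh $h=2^{-j}$. These spaces are nested and $\dim V_j\asymp h^{-d}$. We use two standard facts on their B-splines $B_k$ (Schumaker (2007)).

- The $B_k$ are nonnegative and sum to one. Their Greville points $\xi_k$ satisfy $\sum_k\xi_kB_k(x)=x$, and $|\xi_k-x|_\infty\le rh$ if $B_k(x)>0$. Each coordinate of $\xi_k$ lies in $\{0,1\}\cup[h/r,1-h/r]$.
- There is a projector $K_jg=\sum_k\langle g,\tilde\varphi_k\rangle B_k$ onto $V_j$ with $\|K_jg-g\|\lesssim h^s\|g\|_{C^s}$. Here $\tilde\varphi_k$ vanishes off the support of $B_k$, and $\|\tilde\varphi_k\|\lesssim h^{-d}$.

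Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $s$ and $r$.

**Lemma 1.** *Let $M\ge1$ be an integer, and let $v_+,v_-$ be nonnegative functions on $\Omega$ with*
$$\|v_\pm\|_{C^2}\le K,\qquad\|v_++v_-\|_{C^s}\le K,\qquad\|v_\pm\|_{C^s}\le KM.$$
*If $E_s(V)<\varepsilon$, then there are nonnegative $g_+,g_-\in V$ with*
$$\|g_\pm-v_\pm\|\le8KM\varepsilon,\qquad\|g_++g_--v_+-v_-\|\le8K\varepsilon.$$

The second bound does not involve $M$. Both $g_+$ and $g_-$ must therefore be very small wherever $v_++v_-$ is, even though $v_+$ and $v_-$ may be much rougher than their sum.

## 3 Shape preserving approximation with B-spline wavelets

The following lemma says that soft thresholding of Schoenberg's positive operator never overshoots a nonnegative function.

**Lemma 2.** *There is $C_*=C_*(d,r)$ with the following property. Let $\phi\ge0$ on $\Omega$, with second partial derivatives bounded by $\rho/h^2$. Then*
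$$S_\rho\phi=\sum_k\big(\phi(\xi_k)-C_*\rho\big)_+B_k\qquad\text{satisfies}\qquad\phi-2C_*\rho\le S_\rho\phi\le\phi.$$

We use the accurate projector $K_j$ at the levels $y_i=i/M$ only, and apply $S_\rho$ to the increments in between:
$$G^0(y)=K_jF(y_i)+i\beta+S_\rho\big(F(y)-F(y_i)\big),\qquad y_i\le y<y_{i+1}.\tag{3.1}$$
For suitable $M$, $\beta$ and $\rho$, a constant multiple of (3.1) is a conditional cdf, and its order of accuracy cannot be improved when $d\ge3$.

**Theorem 1.** *Let $d\ge3$ and $r\ge s\ge2$. Then*
$$E_s(V_j)\asymp2^{-j(s+2)/2}.$$
*The upper bound holds for every $d\ge1$.*

The lower bound applies to every shape preserving rule with values in $V_j$, including every thresholding rule with finest level $j$.

*Remark 1.* It matters that the density may vanish. If $f\ge c>0$, then $K_jf\ge0$ for large $j$, so $K_jF$ is already a conditional cdf and nothing is lost.

## 4 Shape preserving approximation with arbitrary regressors

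The lower bound in Theorem 1 uses an edge of the cube and the polynomial structure of splines. One might hope that boundary refinement or a different basis would remove the loss. Our main theorem excludes this.

**Theorem 2.** *Let $d\ge5$ and $s\ge8d$. For all $N\ge1$,*
$$N^{-\frac{s}{2d-2}-\frac52}\ \lesssim\ W_s(N)\ \lesssim\ N^{-\frac{s}{2d-2}+2}.$$

Throughout this range $s/(2d-2)+5/2<s/d$, so every sieve loses a power of $N$. The theorem identifies the coefficient of $s$ in the exponent exactly.

### 4.1 The lower bound

A Radon transform in $\mathbb R^d$ gains $(d-1)/2$ derivatives, a classical fact (Natterer (1986)). For $d\ge5$, averages of arbitrary bounded regressors are therefore twice differentiable across a typical hyperplane. Near such a hyperplane we place the zero set of a polynomial that has a narrow bump of width $w$. Lemma 1 forces the sieve to reproduce the bump at each of about $w^{-(d-1)}$ positions. A rank argument then bounds $N$ from below.

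### 4.2 The upper bound

For accuracy $\varepsilon$, splines need a mesh of roughly $\varepsilon^{2/s}$ everywhere. Such fine details matter only where an increment of $F$ is much smaller than its local average. That set is essentially $(d-1)$-dimensional, but its position depends on $F$ and $y$. Using matrices from compressed sensing, we construct one space that interpolates on every sufficiently small set of cells. The errors that it makes elsewhere are absorbed by the growth of $F$.

*Remark 2.* By Theorems 1 and 2, for $d\ge5$ and $s\ge4d^2$ the spaces $V_j$ are polynomially worse than the best sieves, although they have optimal order without the constraint.

## 5 Statistical applications: constraining versus post-processing

The lower bounds are deterministic, so they hold under any dependence between the observations.

**Corollary 1.** *Let $d\ge5$ and $s\ge8d$, and let $V$ be a nonrandom sieve of dimension $N$. There is $F\in\mathcal F_s$ such that every estimator with values in $\mathcal P(V)$ has error at least $cN^{-s/(2d-2)-5/2}$ on every sample.*

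To reach accuracy $\varepsilon$, such an estimator needs $N\gtrsim\varepsilon^{-(2d-2)/(s+5d-5)}$, against $\varepsilon^{-d/s}$ without the constraint. For least squares, additional regressors also bring additional variance.

Let $(X_t,Y_t)$, $t=1,\dots,T$, be independent, with $X_t$ uniform on $\Omega$ and conditional cdf $F$. Let $\hat F_j$ be any minimizer over $G\in\mathcal P(V_j)$ of
$$\sum_{t=1}^T\int_0^1\big(1\{Y_t\le y\}-G(y|X_t)\big)^2dy.$$
We compare it with the linear wavelet estimator
$$\tilde F_j(y|x)=\sum_k\Big(\frac1T\sum_{t=1}^T\tilde\varphi_k(X_t)1\{Y_t\le y\}\Big)B_k(x).$$
Let $\tilde F_j^+$ be the running maximum of $\tilde F_j$ in $y$, clipped to $[0,1]$ and set to $1$ at $y=1$. This is a conditional cdf.

**Theorem 3.** *Let $d\ge3$ and $r\ge s\ge3$, and let $T$ be sufficiently large.*

*(a) There is $F\in\mathcal F_s$, depending on $T$, such that with probability at least $c>0$,*
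$$\inf_{j\ge0}\|\hat F_j-F\|\ge c\,T^{-\frac{s+2}{2s+2d+4}}.$$

*(b) If $2^j\asymp(T/\log T)^{1/(2s+d)}$, then*
$$\sup_{F\in\mathcal F_s}\mathbb E\|\tilde F_j^+-F\|\lesssim(\log T/T)^{\frac s{2s+d}}.$$

Part (b) is the usual uniform rate of Stone (1982) and is included for comparison. The exponent in (a) is strictly smaller. For $d=3$ and $s=4$, the two exponents are $1/3$ and $4/11$.

## 6 Conclusion

On the class (2.1), the three error exponents compare as follows.

1. Without the shape constraint, the optimal exponent is $s/d$.
2. With the constraint and the best regressors, it is $s/(2d-2)+O(1)$, for $d\ge5$ and $s\ge8d$.
3. With the constraint and B-splines, it is $(s+2)/(2d)$, for $d\ge3$.

We have not determined the bounded term in the second exponent, nor the widths for $d\le4$. The sieve behind Theorem 2 consists of discontinuous piecewise polynomials. It proves sharpness and is not proposed for practical use.

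# APPENDICES

## A Proofs for Sections 2 and 3

**Lemma 1.** By scaling take $K=1$, and put $u=v_++v_-$. Cut $[0,1/2]$ into $2M$ equal intervals, and let $f(y|\cdot)$ be alternately $v_+$ and $v_-$ on them. On $(1/2,1]$ let $f=2-u/2$.

For $y\le1/2$ we have $F(y)=tu+av_++bv_-$ with $0\le t\le1/4$ and $0\le a,b\le1/(4M)$. For $y\ge1/2$, $F(y)$ is a convex combination of $u/4$ and $1$. Hence $F\in\mathcal F_s$.

Take $G\in\mathcal P(V)$ within $\varepsilon$ of $F$. Let $g_\pm$ be four times the sum of the increments of $G$ over the $M$ intervals carrying $v_\pm$. Each increment is nonnegative and has error at most $2\varepsilon$. Finally, $g_++g_-=4(G(1/2)-G(0))$. □

**Lemma 2.** Rescale so that $h=\rho=1$, and fix $x$. Let $\xi$ be a random point equal to $\xi_k$ with probability $B_k(x)$. Its coordinates are independent, $\mathbb E\xi=x$, and $|\xi-x|_\infty\le r$.

Let $\ell$ be the affine function tangent to $\phi$ at $x$, and let $Q$ be the set of points $z$ of the cube with $|z-x|_\infty\le2r$. With $C_0=d^2r$ and $C_1=2rC_0$,
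$$|\phi(z)-\ell(z)|\le C_0|z-x|_\infty\le C_1,\qquad z\in Q.\tag{A.1}$$
In particular $\ell\ge-C_1$ on $Q$. Put $\Lambda=r(C_1+3rC_0)$, $C_2=2rd\Lambda$ and $C_*=C_1+C_2$. The lower bound follows from (A.1). For the upper bound,
$$S_1\phi(x)\le\mathbb E(\ell(\xi)-C_2)_+=\phi(x)-\mathbb E\min(\ell(\xi),C_2),$$
so it suffices to show that the last expectation is nonnegative. We may assume that $\ell(x^*)<0$ for some possible value $x^*$ of $\xi$.

Call coordinate $i$ *steep* if $|\partial_i\ell|\ge\Lambda$. After reflections, all steep slopes are positive. For steep $i$, decreasing $x_i^*$ by $\min(1,x_i^*)$ gives a point of $Q$. Since $\Lambda>C_1$, this forces $x_i^*<1$, and hence $x_i\le2r$. Thus the map $\pi$ that sets all steep coordinates to zero sends $Q$ into $Q$. Also $\ell(\pi\xi)\le\ell(\pi x^*)+2rd\Lambda\le C_2$.

Let $A=\{\xi\ne\pi\xi\}$. On $A$ some steep coordinate of $\xi$ is at least $1/r$, so $\min(\ell(\xi),C_2)\ge\Lambda/r-C_1=3rC_0$. Off $A$ the minimum equals $\ell(\pi\xi)$. By independence, (A.1) and $\phi\ge0$,
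$$\mathbb E[\ell(\pi\xi);A^c]=P(A^c)\,\ell(\pi x)\ge-C_0|x-\pi x|_\infty\ge-3rC_0P(A).$$
The last step uses $x_i=\mathbb E\xi_i\le3rP(A)$ for steep $i$. Adding the two contributions completes the proof. □

**Theorem 1, upper bound.** In (3.1) take $\rho=2h^2/M$. Take $\beta=Ch^s$ with $C$ so large that $\|K_j\phi-\phi\|\le\beta$ for every increment $\phi$ of $F$. Set $G^0(1)=1+M\beta$. By (2.1), Lemma 2 applies to $F(y)-F(y_i)$ for $y\in[y_i,y_{i+1}]$.

The function $G^0$ is right-continuous and vanishes at $0$. It is nondecreasing on each $[y_i,y_{i+1})$, because $S_\rho$ preserves order. With $\phi=F(y_{i+1})-F(y_i)$, its jump at $y_{i+1}$ is
$$K_j\phi+\beta-S_\rho\phi\ge\phi-S_\rho\phi\ge0.$$
So $G^0/(1+M\beta)\in\mathcal P(V_j)$, and its error is $\lesssim Mh^s+h^2/M$. Take $M=\lceil h^{1-s/2}\rceil$. □

**Theorem 1, lower bound.** We use three coordinates $(x,z_1,z_2)$ and fix the others. Measure $x$ from the midpoint of a mesh interval. The coordinates $z_1,z_2$ range over $[0,1]$.

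Let $\delta>0$ be small. Choose a smooth $\zeta$ with $|\zeta(t)-t_+^2|\le\delta^2$ for all $t$ and $\zeta(t)=t_+^2$ for $|t|\ge\delta$. With $\kappa^2=h^{s/2-1}$, put
$$\begin{aligned}v_+&=z_1^2-2\kappa xz_1+\kappa^2h^2\big(\zeta(x/h)+\delta^2\big),\\ v_-&=z_2^2+2\kappa xz_2+\kappa^2x^2-\kappa^2h^2\big(\zeta(x/h)-\delta^2\big).\end{aligned}$$
Then $v_+\ge(z_1-\kappa x_+)^2$ and $v_-\ge(z_2-\kappa x_-)^2$, and $u=v_++v_-$ is a quadratic polynomial. Lemma 1 applies with $M=\lceil\kappa^{-2}\rceil$ and $K=K(\delta)$.

Suppose that $E_s(V_j)<c\kappa^2h^2=ch^{1+s/2}$, with $c=c(\delta)$ small enough. Writing $\Delta=\delta^2\kappa^2h^2$, we obtain nonnegative $g_\pm\in V_j$ with
$$\|g_\pm-v_\pm\|\le\delta^2h^2,\qquad\|g_++g_--u\|\le\Delta.$$

Fix $0\le x\le h/2$. The function $q(z)=g_+(x,z,0)$ is a polynomial on $[0,h]$, and Markov's inequality gives $|q''-2|\le C\delta^2$ there. Moreover
$$0\le q(z)\le(z-\kappa x)^2+3\Delta.$$
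Combining this with $q(0)-2q(\kappa x)+q(2\kappa x)\ge(2-C\delta^2)\kappa^2x^2$ yields $g_+(x,0,0)=\kappa^2x^2+O(\Delta)$.

For $-h/2\le x\le0$, the same argument in $z_2$ gives $g_-(x,0,0)=\kappa^2x^2+O(\Delta)$, and hence $g_+(x,0,0)=O(\Delta)$.

Thus $t\mapsto g_+(ht,0,0)/(\kappa h)^2$ is a polynomial of degree less than $r$ within $C\delta^2$ of $t_+^2$ on $[-1/2,1/2]$, where $C$ depends only on $r$. This is impossible for small $\delta$. □

## B Proof of the lower bound in Theorem 2

Since $W_s$ is nonincreasing, we may assume that $N$ is large. Put $m=d-1\ge4$, and write points of $\Omega$ as $(x,z)$ with $x\in[0,1]^m$.

Let $\dim V\le N$, and let $V'$ be the sum of $V$ and the quadratic polynomials. Choose an Auerbach basis $(b_i)$ of $V'$. Thus $\|b_i\|=1$, and the coefficients of any $e\in V'$ are bounded by $\|e\|$. Extend the $b_i$ by zero outside $\Omega$.

Choose $w$, with $1/w$ an integer, such that $n=w^{-m}\asymp N$ and the grid $P=w\mathbb Z^m\cap(0,1)^m$ has at least $2(m+3)\dim V'$ points. For small constants $c_1,c_2$, define $\lambda,\alpha,\sigma,\eta$ by
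$$\lambda=c_1w^2n^{-1/2},\qquad\alpha=\lambda w^4/2,\qquad\sigma=\alpha\lambda\eta^2=c_2\lambda w^{2+s/2}n^{-1}.$$
Put $M=\lceil\alpha\eta^2w^{-s}\rceil=\lceil c_2n^{-1}w^{2-s/2}\rceil$. Since $s\ge8d$, as $N\to\infty$ we have
$$M\to\infty,\qquad\eta^2=o(n^{-2}),\qquad M\sigma/\alpha\lesssim c_2^2n^{-2}.\tag{B.1}$$
We show that $E_s(V)\ge\sigma$. This suffices, because $\sigma\asymp N^{-s/(2m)-4/m-3/2}$ and $4/m\le1$.

*Step 1: a well-conditioned matrix.* For $p,q\in P$ let
$$\gamma_p(x)=\frac{\eta w^2}{w^2+|x-p|^2},\qquad\omega_q(x)=w^{-m}\prod_{l=1}^m\Big(1-\frac{|x_l-q_l|}w\Big)_+,\qquad\Gamma_{pq}=\frac1\eta\int\gamma_p\,\omega_q.$$
Then $\Gamma_{pq}=\Gamma_0((p-q)/w)$, where $\Gamma_0$ is the convolution of $(1+|x|^2)^{-1}$ with the product tent function.

The first factor equals $\int_0^\infty e^{-t}e^{-t|x|^2}dt$, so its Fourier transform is positive, integrable and radially decreasing. The transform of the tent is nonnegative, and is bounded away from zero on $[-\pi,\pi]^m$. By Fourier inversion and Parseval's identity on this cube, all eigenvalues of $\Gamma$ are at least some $c>0$. Hence, in Frobenius norm,
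$$\|\Gamma-L\|_F^2\gtrsim n\qquad\text{whenever }\operatorname{rank}L\le|P|/2.\tag{B.2}$$

*Step 2: choice of a hyperplane.* Let $H(x)=a+\theta\cdot x$, with $|\theta|_\infty\le1/(10m)$. Define
$$\begin{aligned}X_{ipq}(a,\theta)&=\int b_i\big(x,H(x)+\gamma_p(x)\big)\frac{\omega_q(x)}{\gamma_p(x)}\,dx,\\ Y_{ipq}(a,\theta)&=\int b_i\big(x,H(x)\big)\frac{\omega_q(x)}{\gamma_p(x)}\,dx,\\ Z_{iq}(a,\theta)&=\partial_a\int b_i\big(x,H(x)\big)\,\omega_q(x)\,dx,\end{aligned}$$
where the derivative is distributional. Let $R_{ipq}=X_{ipq}-Y_{ipq}-Z_{iq}$.

Let $\hat b_i(x,\xi)$ be the Fourier transform of $b_i$ in $z$. The transform of $R_{ipq}$ in $a$ is
$$\int e^{\mathrm i\xi\theta\cdot x}\,\mu(x,\xi)\,\hat b_i(x,\xi)\,\omega_q(x)\,dx,\qquad\mu=\frac{e^{\mathrm i\xi\gamma_p}-1-\mathrm i\xi\gamma_p}{\gamma_p}.$$
The integral over $\theta$ of its squared modulus is at most
$$C\min(1,|\xi|^{-m})\int|\mu\,\hat b_i\,\omega_q|^2dx.$$
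This follows from Plancherel's theorem in $x$ when $|\xi|\ge1$, and from the Cauchy–Schwarz inequality otherwise. Since $|\mu|\le\eta\xi^2/2$ and $m\ge4$,
$$\iint R_{ipq}^2\,da\,d\theta\lesssim\eta^2\iint b_i^2\,\omega_q^2\,dx\,dz\lesssim\eta^2n.$$
The same computation with $\mathrm i\xi$ in place of $\mu$ shows that $Z_{iq}$ is a square integrable function. We can therefore fix $a\in[1/3,1/2]$ and $\theta$ such that
$$\sum_{i,p,q}R_{ipq}^2\lesssim\eta^2n^4.\tag{B.3}$$
All the surfaces $z=H(x)+\gamma_p(x)$ then lie in $\Omega$.

*Step 3: use of the shape constraint.* Suppose that $E_s(V)<\sigma$. Fix $p$, write $z'=z-H(x)$, and put
$$u=\big((w^2+|x-p|^2)z'-\eta w^2\big)^2,\qquad\psi=z'^2-\gamma_p^2.$$
The function $u$ is a polynomial of degree six with bounded coefficients, and $u\ge w^4(z'-\gamma_p)^2$. Also
$$|\psi|\le(z'-\gamma_p)^2+2\gamma_p|z'-\gamma_p|\le\frac2\lambda(z'-\gamma_p)^2+\lambda\eta^2.$$
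So $v_\pm=u+\sigma\pm\alpha\psi$ are nonnegative. Since $\|\gamma_p^2\|_{C^k}\lesssim\eta^2w^{-k}$, they satisfy the assumptions of Lemma 1 with our $M$ and with $K\lesssim1$.

Take $g_\pm$ from the lemma, and put $g=(g_+-g_-)/(2\alpha)$ and $e_p=g-z'^2\in V'$. By (B.1),
$$\|e_p\|\lesssim M\sigma/\alpha+\eta^2\lesssim c_2^2n^{-2}.\tag{B.4}$$
On the surface $z'=\gamma_p$ we have $u=0$, so $|g|\le(g_++g_-)/(2\alpha)\lesssim\sigma/\alpha=\lambda\eta^2$ there. As $\gamma_p\gtrsim\eta w^2$, this gives
$$\frac{e_p(x,H(x)+\gamma_p(x))}{\eta\,\gamma_p(x)}=-\frac{\gamma_p(x)}\eta+O(c_1n^{-1/2}).\tag{B.5}$$

*Step 4: the rank argument.* Write $e_p=\sum_ie_{pi}b_i$ and integrate (B.5) against $\omega_q$:
$$\Gamma_{pq}=-\frac1\eta\sum_ie_{pi}(Y_{ipq}+Z_{iq})-\frac1\eta\sum_ie_{pi}R_{ipq}+O(c_1n^{-1/2}).$$
Call the first term $L_{pq}$. Each $1/\gamma_p$ is a linear combination of $1,x_1,\dots,x_m,|x|^2$. Hence $\operatorname{rank}L\le(m+3)\dim V'\le|P|/2$. By (B.3), (B.4) and the Cauchy–Schwarz inequality,
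$$\|\Gamma-L\|_F^2\lesssim N\,(c_2^2n^{-2})^2\,n^4+c_1^2n\lesssim(c_2^4+c_1^2)\,n.$$
For large $N$ the implied constant does not depend on $c_1$ or $c_2$. Taking them small contradicts (B.2). □

## C Proof of the upper bound in Theorem 2

We use three known facts.

**(F1)** Divide a cube into $n^d$ equal cells, and let $q$ be a polynomial of degree at most $D$. If $\{q\ge0\}$ has relative volume $v$ in the cube, then it meets at most $vn^d+C(d,D)n^{d-1}$ cells. Indeed, a cell that meets this set without being contained in it meets $\{q=0\}$, and the tube estimate of Wongkew (1993) bounds the number of such cells by $C(d,D)n^{d-1}$.

**(F2)** If $q\ne0$ has degree at most $k$, with $k\ge1$, then on any cube the set $\{|q|\le t\sup|q|\}$ has relative volume at most $4d\,t^{1/k}$ (Brudnyi and Ganzburg (1973)).

**(F3)** For $1\le K\le n$ there is a matrix $A$, with $n$ columns and at most $CK\log(2n)$ rows, such that $|z|/2\le|Az|\le2|z|$ whenever $z$ has at most $K$ nonzero entries (Baraniuk et al. (2008)).

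In (F3), let $|S|\le K$ and $z\in\mathbb R^S$. The vector $A^\top A_S(A_S^\top A_S)^{-1}z$ lies in the row space of $A$, agrees with $z$ on $S$, and has entries bounded by $4\sqrt K|z|_\infty$.

Now consider piecewise polynomials of degree less than $s$ on $n$ equal cells, and apply this to each coefficient in rescaled local coordinates. We obtain a space $\mathcal H$ of dimension $\lesssim K\log(2n)$ and, for every set $S$ of at most $K$ cells, a linear map $L_S$ into $\mathcal H$ with
$$L_Sg=g\ \text{ on }S,\qquad\|L_Sg\|\lesssim\sqrt n\,\|g\|.\tag{C.1}$$
If $K>n$, the same holds with the identity map.

*Step 1: scales.* Let $1/\varepsilon$ be a large integer, and put $\tau=\varepsilon^{1/s}$. Let $h_0$ be the largest power of two not exceeding $\tau^{2-2/d}$. Let $h_j=2^{-j}h_0$ for $j\le J$, where $J$ is the last index with $h_J\ge\tau^2$. The dyadic cubes of side $h_0$ are called *base cubes* and denoted by $R$.

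Let $\Pi_j$ replace a function, on each dyadic cell of side $h_j$, by its Taylor polynomial of degree $s-1$ at the centre. Put $D_j=\Pi_j-\Pi_{j-1}$.

For $1\le j\le J$ write $h_j=\tau^{2-\mu}$, so that $0\le\mu\le2/d\le2/5$. Put $\nu=\min(\mu,1/5)$ and
$$\delta_j=h_j^s/\varepsilon=\varepsilon^{1-\mu},\qquad\rho_j=\varepsilon^\nu/8,\qquad t_j\asymp\varepsilon^{\mu+\nu},\qquad\ell_j\asymp\tau^{2\mu+\nu}.$$
Here $1/t_j$ is an integer and $\ell_j\le1$ is a power of two. Since $2\mu+\nu\le1$, we have $\ell_j\ge h_0$.

*Step 2: a regularized cdf.* Fix $F\in\mathcal F_s$. Let $m_R(y)$ be the average of $F(y)$ over $R$. Choose $0=y_0<\dots<y_{1/\varepsilon}=1$, depending on $R$, with $m_R(y_i)=i\varepsilon$. On $R$, for $y\in[y_i,y_{i+1}]$, put
$$\bar F(y)=F(y_i)+\frac{m_R(y)-i\varepsilon}\varepsilon\big(F(y_{i+1})-F(y_i)\big).$$
The increment in this formula is nonnegative, has average $\varepsilon$ on $R$, and is within $Ch_0^s\le C\varepsilon$ of a polynomial of degree less than $s$. By equivalence of norms on polynomials, it is $\lesssim\varepsilon$ on $R$.

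Hence $\bar F$ is nondecreasing in $y$ and $\|\bar F-F\|\lesssim\varepsilon$. With primes denoting derivatives in $y$, Taylor's theorem gives, on $R$,
$$|D_j\bar F|\lesssim h_j^s,\qquad|D_j\bar F'|\lesssim\delta_jm_R',\qquad|\bar F'-\Pi_J\bar F'|\lesssim\varepsilon m_R'.\tag{C.2}$$

*Step 3: there are few critical cells.* Fix $j\ge1$ and drop it from $\ell_j$ and $\rho_j$. Partition $[0,1]$ into intervals $I=[a,b]$ of length $t_j$, and $\Omega$ into dyadic cubes $B$ of side $\ell$.

Fix $I$ and $B$, and put $\phi=F(b)-F(a)$. There is a polynomial $Q$ of degree less than $s$ with
$$0\le\phi<Q\le\phi+C_1\ell^s\quad\text{on }B.$$
Let $p$ be the function equal, on each base cube $R\subset B$, to the average $p_R$ of $Q$ over $R$. Then $p_R>0$ and
$$m_R(b)-m_R(a)\le p_R\lesssim t_j.\tag{C.3}$$

Call a point $x$ *critical* if
$$p(x)>C_2\ell^s\quad\text{and}\quad\phi(x)<\rho\,p(x),$$
where $C_2\ge4C_1$ is a large constant. Let $S$ be the set of cells of side $h_j$ in $B$ that contain a critical point. We claim that $|S|\le n_j$, for an integer $n_j$ independent of $F$, $I$ and $B$, with
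$$\ell^{-d}n_j\lesssim\tau^{-(2d-2)}.\tag{C.4}$$

We first count base cubes. If $R$ contains a critical point, then $Q\le p_R/2$ at that point, while $Q$ has average $p_R$. Therefore $R$ meets the set $\{h_0^2|\nabla Q|^2\ge cQ^2\}$. On a line parallel to the $i$th axis, $|\partial_iQ/Q|$ is at most the sum of the reciprocal distances to the complex roots of the restriction of $Q$. It can exceed a constant multiple of $1/h_0$ only on a length $\lesssim h_0$. So the set has relative volume $\lesssim h_0/\ell$ in $B$. By (F1), there are $\lesssim(\ell/h_0)^{d-1}$ such base cubes.

If $\mu>1/5$, we count all cells in these base cubes. This gives
$$\ell^{-d}n_j\lesssim\ell^{-1}h_0h_j^{-d}\lesssim\tau^{-(2d-2)+\mu(d-2)-1/5-2/d},$$
and (C.4) follows because $d\ge5$.

If $\mu\le1/5$, then $\nu=\mu$. Let $k=\lfloor2\mu sd/(d-1)\rfloor\le s/2$, so that $h_0^{k+1}\le\varepsilon^{4\mu}\asymp\rho\ell^s$. On a base cube $R$ containing a critical point, let $q$ be the Taylor polynomial of $\phi$ of degree $k$. For $C_2$ large, $|\phi-q|\le\rho p_R$ on $R$. The average of $\phi$ over $R$ is at least $3p_R/4$, so $\sup_R|q|\ge p_R/2$. At critical points of $R$,
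$$|q|\le2\rho p_R\le\tfrac12\varepsilon^\mu\sup_R|q|.$$
This is impossible if $k=0$. If $k\ge1$, (F2) confines these points to a sublevel set of $q^2$ whose relative volume in $R$ is
$$\lesssim\varepsilon^{\mu/k}\le\tau^{(d-1)/(2d)}\le\tau^{2/d}\le h_j/h_0.$$
By (F1), they lie in $\lesssim(h_0/h_j)^{d-1}$ cells. So we may take $n_j\asymp(\ell/h_j)^{d-1}$. Then $\ell^{-d}n_j\lesssim\tau^{-3\mu-(2-\mu)(d-1)}$, which proves (C.4).

*Step 4: the sieve.* For each $j$ and $B$, let $\mathcal H$ be the space in (C.1) for the cells of side $h_j$ in $B$, with $K=n_j$. Let $\mathcal A$ be the space of functions on $B$ obtained by averaging a polynomial of degree less than $s$ over each base cube. Its dimension is bounded, and it contains every possible $p$.

Let $V$ be spanned by the range of $\Pi_0$ and, for all $j$ and $B$, by the products of an element of $\mathcal A$ and an element of $\mathcal H$, extended by zero. The space $V$ does not depend on $F$. By (C.4),
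$$\dim V\lesssim\tau^{-(2d-2)}\log^2(1/\tau).\tag{C.5}$$

For a piecewise polynomial $g$ at level $j$, define $L_Ig=p\,L_S(g/p)$ on each $B$. This is legitimate because $p$ is constant on each cell. Then $L_Ig\in V$, $L_Ig=g$ at all critical points, and
$$|L_Ig|\lesssim\tau^{-d}\,p\,\|g/p\|.\tag{C.6}$$

*Step 5: the approximant.* On $I$, let $\theta_j$ increase from $0$ to $1$ with derivative proportional to $1/t_j+\sum_Rm_R'/p_R$, where the sum runs over all base cubes of $\Omega$. By (C.3), the integral of this expression over $I$ is at most $1+h_0^{-d}$. Therefore
$$m_R'\lesssim\tau^{-2d}p_R\,\theta_j'.\tag{C.7}$$
For $y\in I$ put
$$\begin{aligned}F_j(y)&=F(a)+\theta_j(y)\,\phi,\\ H_j(y)&=L_ID_j\Big[\bar F(y)-\bar F(a)-\theta_j(y)\big(\bar F(b)-\bar F(a)\big)\Big].\end{aligned}$$
Both are absolutely continuous on $[0,1]$, since $F_j=F$ and $H_j=0$ at the ends of each $I$. By (C.2), (C.3), (C.6) and (C.7), there is $\Lambda\asymp\tau^{-3d}$ such that
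$$|H_j|\le\Lambda\delta_jp,\qquad|H_j'-D_j\bar F'|\le\Lambda\delta_j\,p\,\theta_j'.\tag{C.8}$$
At critical points $L_I$ is exact, and there we have the better bound
$$|H_j'-D_j\bar F'|=\theta_j'\,\big|D_j\big(\bar F(b)-\bar F(a)\big)\big|\lesssim h_j^s\,\theta_j'.\tag{C.9}$$

Put $\kappa_j=\Lambda\delta_j/\rho_j$ and $\kappa=\sum_j\kappa_j$. Since $\mu+\nu\le3/5$ and $s\ge8d$, we have $\kappa\lesssim J\tau^{2s/5-3d}$, which is less than $1$ for small $\varepsilon$. Define
$$G^0=(1-\kappa)\Big(\Pi_0\bar F+\sum_jH_j\Big)+\sum_j\kappa_j\Pi_0F_j.$$
Then $G^0(y)\in V$, $G^0(0)=0$ and $G^0(1)=1$. We have $\|F_j-F\|\le2t_j$ and $\Lambda\delta_jt_j\le\kappa_jt_j\lesssim\Lambda\varepsilon$. With (C.3) and (C.8), this gives
$$\|G^0-F\|\lesssim J\Lambda\varepsilon.\tag{C.10}$$

*Step 6: monotonicity.* Write $\Pi_0\bar F'=\Pi_J\bar F'-\sum_jD_j\bar F'$. From $\bar F'\ge0$ and (C.2),
$$(G^0)'\ge-C\varepsilon\sum_Rm_R'+\sum_j\Big[\kappa_j\theta_j'\,(\phi-Ch_0^s)-|H_j'-D_j\bar F'|\Big].$$
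In the $j$th term, $\phi$ refers to the interval of level $j$ that contains $y$. For this term there are three cases.

- If $\phi\ge\rho_jp$, then $\kappa_j\theta_j'\phi$ dominates the error in (C.8).
- If $p\le C_2\ell_j^s$, that error is $\lesssim\Lambda\delta_j\ell_j^s\theta_j'$.
- Otherwise the point is critical and (C.9) applies.

Hence $(G^0)'\ge-\beta(y)$ for all $x$, where
$$\beta=C\varepsilon\sum_Rm_R'+C\sum_j\big(\kappa_jh_0^s+\Lambda\delta_j\ell_j^s+h_j^s\big)\theta_j'$$
does not depend on $x$. We have $\int_0^1\sum_Rm_R'=h_0^{-d}\lesssim\Lambda$ and $\int_0^1\theta_j'=1/t_j$. Moreover
$$\frac{\kappa_jh_0^s}{t_j}\lesssim\Lambda\varepsilon^{3-2/d-2\mu-2\nu}\le\Lambda\varepsilon,\qquad\frac{\delta_j\ell_j^s}{t_j}\asymp\varepsilon,\qquad\frac{h_j^s}{t_j}\asymp\varepsilon^{2-2\mu-\nu}\le\varepsilon.$$
So $\int_0^1\beta\lesssim J\Lambda\varepsilon$. The function
$$G(y)=\frac{G^0(y)+\int_0^y\beta}{1+\int_0^1\beta}$$
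belongs to $\mathcal P(V)$, and by (C.10) its error is $\lesssim\tau^{s-3d}\log(1/\tau)$.

For large $N$, (C.5) allows $\dim V\le N$ with $\tau^{-(2d-2)}\asymp N/\log^2N$. Since $3d/(2d-2)\le15/8<2$, the logarithms are absorbed and $W_s(N)\lesssim N^{-s/(2d-2)+2}$. For bounded $N$, use $W_s(N)\le1$. □

## D Proofs for Section 5

Corollary 1 is immediate from Theorem 2 and the definition of $E_s(V)$.

**Theorem 3(a).** Put $e=1+s/2$ and $h=2^{-j_0}$, with $j_0$ chosen below. By Theorem 1, there is $F^0\in\mathcal F_s$ whose distance to $\mathcal P(V_{j_0})$ is $\asymp h^e$. Let $F(y)=F^0(2y)/2$ for $y\le1/2$, and $F(y)=y$ for $y\ge1/2$. Then $F\in\mathcal F_s$.

Suppose that $G\in\mathcal P(V_{j_0})$ is within $\varepsilon$ of $F$. Then $2G(y/2)/(1+2\varepsilon)$, reset to $1$ at $y=1$, belongs to $\mathcal P(V_{j_0})$ and is within $4\varepsilon$ of $F^0$. As the spaces are nested, $\|\hat F_j-F\|\gtrsim h^e$ for all $j\le j_0$.

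Now let $j\ge j_0$. Compressing an approximant of $F^0$ in the same way gives $G_1\in\mathcal P(V_{j_0})$ with $\|G_1-F\|\le C_3h^e$ and $G_1(y)=y$ for $y\ge1/2$. Let $\chi(y)=\min(y-1/2,1-y)_+$. For any $S\in V_{j_0}$ with $\|S\|\le1$, the function $G_1+S\chi$ lies in $\mathcal P(V_j)$.

Write $Z_t(y)=1\{Y_t\le y\}$. Let $\langle\cdot,\cdot\rangle_T$ be the inner product obtained by integrating over $y$ and averaging over the sample. Since $\mathcal P(V_j)$ is convex,
$$\langle Z-\hat F_j,\ G_1+S\chi-\hat F_j\rangle_T\le0.$$
As $|Z-\hat F_j|\le1$ and $|S\chi|\le1$, it follows that
$$\langle Z-F,S\chi\rangle_T\le2\|\hat F_j-F\|+C_3h^e.\tag{D.1}$$

The variables $\zeta_t=\int(Z_t(y)-y)\chi(y)\,dy$ are bounded, centred and independent of $X_t$, with a fixed nondegenerate law. For the B-splines of level $j_0$, let $U_k=T^{-1}\sum_tB_k(X_t)\zeta_t$. Take $S=\sum_k\operatorname{sign}(U_k)B_k$. The left side of (D.1) becomes $U=\sum_k|U_k|$, which does not depend on $j$.

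If $Th^d\ge1$, then $\mathbb EU_k^2\asymp h^d/T$ and $\mathbb EU_k^4\lesssim(h^d/T)^2$. Hölder's and Minkowski's inequalities give
$$\mathbb EU\ge c_3(Th^d)^{-1/2},\qquad\mathbb EU^2\lesssim(Th^d)^{-1}.$$
By the Paley–Zygmund inequality, $U\ge\mathbb EU/2$ with probability at least $c$.

Let $j_0$ be the least integer with $c_3(Th^d)^{-1/2}\ge4C_3h^e$. Then $h\asymp T^{-1/(2e+d)}$ and $Th^d\to\infty$. On the event just described, (D.1) gives $\|\hat F_j-F\|\ge C_3h^e/2$ for all $j\ge j_0$. Finally, $e/(2e+d)=(s+2)/(2s+2d+4)$. □

**Theorem 3(b).** Let $h=2^{-j}$. We have $\mathbb E\tilde F_j=K_jF$, so the bias is $\lesssim h^s$.

Split each $\tilde\varphi_k$ into its positive and negative parts. The resulting empirical coefficients are monotone in $y$ and have uniformly Lipschitz means. Up to an error $O(1/T)$, it therefore suffices to control them at the points $y=i/T$. Their summands have size and variance $\lesssim h^{-d}$. Bernstein's inequality and a union bound give
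$$\mathbb E\|\tilde F_j-K_jF\|\lesssim\big(\log T/(Th^d)\big)^{1/2}.$$
Since $F(\cdot|x)$ is a cdf, passing from $\tilde F_j$ to $\tilde F_j^+$ does not increase the uniform error. The stated choice of $j$ balances the two terms. □
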